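# Robust Inference with the Power of Exact Critical Values in Conditional Moment Inequality Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The null distribution of a Kolmogorov-Smirnov statistic for conditional moment inequalities depends on the slackness of moments that almost bind. Critical values that estimate this distribution need smoothness conditions, and robust critical values have been less powerful. This paper proposes a critical value that holds part of the sample fixed and bootstraps the rest. For bounded moment functions, the test controls size uniformly with no conditions on the conditional mean, the conditional variance or the law of the conditioning variable. The main result bounds its power from below in terms of the power of the infeasible test that uses the exact finite sample critical value. The bound is explicit, and it does not depend on the number of moments, their covariance or the rate of convergence. It implies that whenever the infeasible test is consistent, the feasible test is consistent with $1+\varepsilon$ times as many observations. No valid test achieves this with $\varepsilon=0$, and standard moment selection does not achieve it with any finite multiple. At a quadratic contact point, the test detects $n^{-2/(d_X+4)}$ alternatives with no pre-test and no logarithmic loss.

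## 1 Introduction

Many partially identified models restrict a parameter $\theta$ through the inequalities
$$
E(m(W_i,\theta)\mid X_i)\ge 0\quad\text{a.s.},
$$
where $X_i\in\mathbb R^{d_X}$ and $m$ is a known function with $d_Y$ components. A standard test multiplies $m$ by nonnegative functions of $X_i$, such as indicators of boxes, and looks at the worst violation among the resulting sample means. This gives a Kolmogorov-Smirnov (KS) statistic.

Armstrong (2011) showed that the choice of critical value for this statistic affects the rate at which alternatives can be detected. When the conditional mean touches zero quadratically at finitely many points, the statistic is of order $n^{-(d_X+2)/(d_X+4)}$, and its distribution is determined by moments that are slightly slack. Critical values based on that distribution detect alternatives at distance $n^{-2/(d_X+4)}$ from the identified set. Conservative root-$n$ critical values need distance $n^{-1/(d_X+2)}$. The better tests rely on smoothness conditions and pre-tests, and their validity is shown pointwise. That paper describes the choice as a tradeoff between power and robustness.

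In this paper, I ask how much power must be lost by a test that knows nothing about the slack moments. The benchmark is an infeasible test that is told the slackness of every moment and the distribution of the sampling error, and uses the exact finite sample critical value. I call it the exact test. The benchmark is defined for every data generating process, whatever the contact set and whether or not the statistic has a limiting distribution.

The feasible test uses the full sample statistic. To compute its critical value, a fraction $\rho$ of the observations is left as it is, and the others are recentered and bootstrapped. The main result (Theorems 1 and 3) converts any power of the exact test with $\rho^2n$ observations into a lower bound on the power of the feasible test with $n$ observations. The conversion is the same for all models. It has three consequences.

1. There is a uniformly valid test that is consistent with $(1+\varepsilon)n$ observations along every sequence of problems in which the exact test is consistent with $n$.
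2. If the exact test has power above its level by any fixed amount, a feasible test of the same level has power close to one after the sample size is multiplied by a constant. The constant does not depend on the model.
3. The feasible test attains the rate $n^{-2/(d_X+4)}$, and its analogues for other shapes of the conditional mean, although its validity uses no smoothness.

I also show that these results are sharp in two respects. The factor $1+\varepsilon$ cannot be replaced by $1$ for any valid test, and as $\rho\to0$ the power bound reaches the Neyman-Pearson bound for a single moment. In contrast, standard moment selection can have almost no power with any fixed multiple of a sample size at which the exact test almost never errs.

Section 2 gives the idea of the argument. Section 3 states a finite sample result for Gaussian moments, and Section 4 gives the results for conditional moment inequalities. Section 5 treats sharpness and Section 6 treats local alternatives. Section 7 discusses the scope of the results and Section 8 concludes. The appendix contains the proofs.

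### 1.1 Related Literature

The statistic is the one studied by Andrews and Shi (2013) and Armstrong (2011). Armstrong (2014), Armstrong and Chan (2016) and Chetverikov (2018) obtain robust tests by weighting the moments by their inverse standard deviations. At a quadratic contact point these tests attain the rate $(\log n/n)^{2/(d_X+4)}$. Chernozhukov, Lee and Rosen (2013) use nonparametric estimates of the conditional mean. The power results in these papers are rates over classes of smooth alternatives, whereas the comparison here is between power functions at each alternative.

The usual way to account for slack moments is moment selection, as in Hansen (2005), Andrews and Soares (2010), Romano, Shaikh and Wolf (2014) and Chernozhukov, Chetverikov and Kato (2019). Andrews, Roth and Pakes (2023) and Cox and Shi (2023) condition on the moments that are active in the sample. Zrnic and Fithian (2024) adapt to slackness in inference on a maximum. My critical value shrinks the estimated means linearly. This has antecedents in subsampling, in the rescaled bootstrap of Dümbgen (1993) and in the linear selection function of Andrews and Soares (2010). There the shrinkage factor tends to zero. Here it is fixed and may be close to one.

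Obtaining validity by conditioning on part of the data is a known device; see Fithian, Sun and Taylor (2014) and Leiner, Duan, Wasserman and Ramdas (2025). Kim and Ramdas (2024) and Takatsu and Kuchibhotla (2025) choose a direction in one subsample and test it in another, which can also adapt to an unknown rate. Olivas-Martinez and Tchetgen Tchetgen (2026) learn instruments for conditional moment inequalities in this way. The contribution of the present paper is the comparison with the exact test, which I have not found in this literature. It rests on the inequality of Ehrhard (1983).

### 1.2 Notation and Definitions

Let $\Phi$ and $\phi$ be the standard normal cdf and density, and let $\bar\Phi=1-\Phi$ and $z(a)=\Phi^{-1}(1-a)$. For a vector $y$, let $M(y)=\max_jy_j$. Inequalities, minima $\wedge$ and maxima $\vee$ are taken coordinate by coordinate. I write $Z_i=(X_i,W_i)$, $E_kf=k^{-1}\sum_{i\le k}f(Z_i)$ and $\bar m(\theta,x)=E(m(W_i,\theta)\mid X_i=x)$.

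The distribution of the data, the parameter, the moment function and the instruments may all change with $n$. A statement that holds along every such sequence is therefore uniform.

## 2 Overview of Results

Change signs so that the null says that all moments are nonpositive. Treat the vector of sample moments, scaled by $\sqrt n$, as $Y=\mu+G$ with $G\sim N(0,\Sigma)$. The statistic is $M(Y)$, and the exact critical value is a quantile of $M((\mu\wedge0)+G)$.

Write $Y=Y_1+Y_2$, where $Y_1$ is the contribution of the first $\rho n$ observations. Given $Y_1$, the least favorable mean for $Y_2$ is zero. A valid critical value is therefore obtained by keeping $Y_1$ and replacing $Y_2$ with centered noise.

Unconditionally, the simulated statistic is distributed as $M(\rho\mu+G)$. This is the distribution of the scaled statistic in a sample of size $\rho^2n$. The slack moments thus affect the simulation as they would affect the exact test at that sample size. No moment is classified as binding or slack, and no rate of convergence is estimated.

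The difficulty is that violated moments also enter $Y_1$ and raise the critical value. One must show that they raise the statistic by more. Multiply the violations by $t$, and consider the probability that some violated moment exceeds a given threshold. By Ehrhard's inequality, $\Phi^{-1}$ of this probability is convex in $t$. If the exact test has power with $\rho^2n$ observations, this function rises between $t=0$ and $t=\rho$ at a suitably chosen threshold. Convexity forces it to rise at least as steeply between $t=\rho$ and $t=1$.

The argument compares probabilities directly, and it leaves no remainder of the order of a standard deviation. This matters in two cases. In the setting of Armstrong (2011), the exact critical value is of smaller order than the largest standard deviation, so such a remainder would dominate. With many moments, the spread of the statistic can be much smaller than the standard deviation of each moment. A critical value whose ratio to the exact one tends to one can then lose all of its power, as Section 5 shows.

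## 3 Power in the Gaussian Model

Fix $\rho\in(0,1)$ and a level $\alpha\in(0,1/2]$. Let $\Sigma$ be any known positive definite $p\times p$ matrix, and let $G\sim N(0,\Sigma)$. We observe independent vectors
$$
Y_1\sim N(\rho\mu,\rho\Sigma),\qquad Y_2\sim N((1-\rho)\mu,(1-\rho)\Sigma),
$$
and test $\mu\le0$. Let $c_\alpha(y)$ be the $1-\alpha$ quantile of $M(y+\sqrt{1-\rho}\,G)$. The feasible test rejects when
$$
M(Y_1+Y_2)>c_\alpha(Y_1). \tag{1}
$$

The power of the exact test at level $\alpha_0$ is
$$
\pi(\alpha_0;\mu)=P(M(\mu+G)>c),
$$
where $c$ is the $1-\alpha_0$ quantile of $M((\mu\wedge0)+G)$. Any smaller nonrandom critical value overrejects at the null point $\mu\wedge0$. With a fraction $r^2$ of the sample, the power of the exact test is $\pi(\alpha_0;r\mu)$.

The comparison involves two numbers $\alpha_0$ and $\alpha_1$. Write $z_0=z(\alpha_0)$ and $z_1=z(\alpha_1)$. I require
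$$
0<\alpha_0<\alpha_1<\alpha,\qquad \phi(z_0)<(1-\rho)\phi(z_1), \tag{2}
$$
and define
$$
B=\Phi\!\left(\frac{z_0-z_1}{\rho}-z_0\right)-\Phi\!\left(\frac{z(\alpha)-z_1}{\sqrt\rho}\right). \tag{3}
$$

**Theorem 1.** *For every $p$, $\Sigma$ and $\mu$, the test (1) has the following properties.*

*(i) If $\mu\le0$, it rejects with probability at most $\alpha$, with equality at $\mu=0$.*

*(ii) If (2) holds and $\pi(\alpha_0;r\mu)\ge\alpha_1$ for some $r\in(0,\rho]$, it rejects with probability at least $B$.*

The bound tends to one in two ways, and (2) eventually holds in each. One can fix the three levels and let $\rho\to0$. One can also fix any $\rho<1$ and let $\alpha_0\to0$ and then $\alpha_1\to0$.

The constants are moderate. Take $\alpha=.05$ and $\rho=1/6$, and suppose that the exact test has power $.01$ at level $.001$. With 36 times as many observations, the feasible test has power at least $.88$. Even with a single moment, the most powerful test can need more than 13 times as many observations to reach that power.

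## 4 Inference

Let $Z_1,\dots,Z_n$ be iid. Let $\mathcal G$ be a countable class of instruments with values in $[0,1]$, and define
$$
\mathcal F=\{(x,w)\mapsto -m_j(w,\theta)g(x):\ j\le d_Y,\ g\in\mathcal G\},\qquad T_n=\sup_{f\in\mathcal F}E_nf .
$$
The null implies $Ef\le0$ for all $f\in\mathcal F$. If $\mathcal G$ consists of the indicators of open boxes with rational corners, $T_n$ is the statistic of Armstrong (2011), with the components combined by taking the largest violation.

**Assumption 1.** $|m_j|\le1$ for each $j$.

**Assumption 2.** There are $A\ge3$ and $V\ge1$ such that, for every probability measure $Q$ and every $\epsilon\in(0,1]$, the class $\mathcal F$ contains an $\epsilon$-net in $L_2(Q)$ with at most $(A/\epsilon)^V$ elements. The quantity $L_n=V\log(An)$ satisfies $L_n^8\le\bar Cn$ for a fixed constant $\bar C$.

For boxes, or any other fixed VC class, Assumption 2 holds with constants that depend only on the class and on $d_Y$. For an arbitrary family of $p\ge3$ moments, one can take $A=p$ and $V=1$. Neither assumption requires a density, a continuous conditional mean or a lower bound on a variance.

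Let $n_1=\lceil\rho n\rceil$, and let $\bar f$ be the mean of $f(Z_i)$ over $i>n_1$. Draw independent standard normal variables $\xi_i$, and set
$$
T_n^*=\sup_{f\in\mathcal F}\frac1n\left\{\sum_{i\le n_1}f(Z_i)+\sum_{i>n_1}\xi_i\,(f(Z_i)-\bar f)\right\}.
$$
Let $\hat c_n$ be the $1-\alpha$ quantile of $T_n^*$ given the data. The test rejects when
$$
T_n>\hat c_n+\eta_n,\qquad \eta_n=L_n^5/n. \tag{4}
$$
The correction $\eta_n$ covers instruments that contain too few observations for a normal approximation. Any fixed positive multiple of it may be used instead. For a fixed VC class it is of order $(\log n)^5/n$, which is negligible relative to every polynomial rate in Armstrong (2011).

**Theorem 2.** *Under Assumptions 1 and 2, the limit superior of the rejection probability of (4) is at most $\alpha$ along every sequence that satisfies the null.*

To define the exact test with $b$ observations, let $c_b^0(\alpha_0)$ be the $1-\alpha_0$ quantile of
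$$
T_b^0=\sup_{f\in\mathcal F}\{(E_b-E)f+(Ef\wedge0)\}.
$$
Under the null $T_b^0=T_b$, so this is the exact finite sample critical value. The benchmark also receives a negligible correction. Fix a sequence $\eta_n'$ with $\eta_n'/\eta_n\to\infty$, such as $L_n^6/n$, and let
$$
\pi_b(\alpha_0)=P\big(T_b>c_b^0(\alpha_0)+\eta_n'\big).
$$

**Theorem 3.** *Suppose that Assumptions 1 and 2 and condition (2) hold. Let $b=b_n\le\rho^2n$ with $\liminf b/n>0$. If $\liminf\pi_b(\alpha_0)\ge\alpha_1$, then*
$$
\liminf_{n\to\infty}P(T_n>\hat c_n+\eta_n)\ge B .
$$

The first corollary shows that robustness costs only a vanishing fraction of the sample size needed for consistency.

**Corollary 1.** *There is a test with uniform asymptotic level $\alpha$ under Assumptions 1 and 2 that has the following property. Suppose that $0<\liminf b/n\le\limsup b/n<1$, and that $\pi_b(\alpha_0)\to1$ for every $\alpha_0\in(0,1)$. Then its power with $n$ observations tends to one. The same conclusion holds if only $\inf_{\alpha_0}\liminf_n\pi_b(\alpha_0)>0$.*

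This test combines (4) over values of $\rho$ that approach one. The second corollary covers alternatives at which the exact test has only modest power, and it compares tests of the same level.

**Corollary 2.** *Let $\alpha\le1/4$ and $\delta,\varepsilon>0$. There are a constant $C$, depending only on $(\alpha,\delta,\varepsilon)$, and a test with uniform asymptotic level $\alpha$ under Assumptions 1 and 2, with the following property. If $\liminf\pi_{\lfloor n/C\rfloor}(\alpha)\ge\alpha+\delta$, then the limit inferior of its power with $n$ observations is at least $1-\varepsilon$.*

## 5 Limits to Improvement

This section returns to the Gaussian model, with $Y=Y_1+Y_2$. Call a test a *moment selection test* if it rejects only when $M(Y)$ exceeds the $1-\alpha$ quantile, given $Y$, of $\max_{j:Y_j\ge0}G_j$, where $G$ is independent of $Y$. Such a test treats every moment that is violated in the sample as binding, and may treat the others in any way. The definition covers the threshold and two-step rules cited in Section 1.1, for all values of their tuning parameters.

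**Theorem 4.**

*(i) Let $\alpha<1/2$ and $\Delta>1/z(\alpha)$. Set $z_1=z(\alpha)+\rho^{1/4}$ and $z_0=z_1+\rho\Delta$. As $\rho\to0$, condition (2) eventually holds and $B\to\Phi(\Delta-z(\alpha))$. No level $\alpha$ test can guarantee power above $\Phi(\Delta-z(\alpha))$ under the hypothesis of Theorem 1(ii).*

*(ii) For each $\varepsilon\in(0,1)$ there is a $p$ such that, with $\Sigma=I_p$, every level $\alpha$ test has power at most $\alpha+\varepsilon$ at some $\mu$ with $\pi(\varepsilon;\mu)\ge1-\varepsilon$.*

*(iii) For each $\varepsilon\in(0,1)$ and $r\in(0,1]$ there are $p$ and $\mu$ such that, with $\Sigma=I_p$, we have $\pi(\varepsilon;r\mu)\ge1-\varepsilon$, while every moment selection test has power at most $\varepsilon$ at $\mu$.*

Theorem 1 and part (ii) determine the factor by which the sample size must grow for a valid test to be consistent whenever the exact test is. Every factor greater than one suffices, and the factor one does not. By part (iii), no finite factor suffices for moment selection.

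In the example that proves part (iii), the ratio of the least favorable critical value to the exact one tends to one. First order accuracy of a critical value is therefore not enough for the conclusion of Theorem 1. Testing one selected moment on held out data is not enough either. Every mean in the example is at most $1/2$, so that procedure has power at most $\Phi(1/2-z(\alpha))$.

## 6 Local Alternatives

Theorem 3 reduces local power calculations to calculations for the exact test. The following assumption describes the shape of the conditional mean by a margin condition, in the sense of Mammen and Tsybakov (1999). It is used only for power.

**Assumption 3.** There are constants $K\ge1$, $\kappa\in(0,1]$ and $\nu\ge0$, and a sequence $a_n\in(0,1]$, such that the following hold at the tested value $\theta_n$.

(i) For each $j$, $\bar m_j(\theta_n,X_i)\ge-a_n$ a.s., and $P(\bar m_j(\theta_n,X_i)\le t)\le Kt^\nu$ for all $t\ge a_n$.

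(ii) Some $f\in\mathcal F$ has $Ef\ge\kappa a_n^{1+\nu}$.

**Theorem 5.** *Suppose that Assumptions 1–3 hold with $A$, $V$ and $d_Y$ fixed. For every $\rho\in(0,1)$ and $\varepsilon>0$ there is a $C<\infty$ such that, if $a_n\ge Cn^{-1/(2+\nu)}$, the limit inferior of the power of (4) is at least $1-\varepsilon$.*

To see what this gives for boxes, let $\theta_0$ have a finite contact set $\mathcal X_0$, and let $\theta_n=\theta_0+t_nv$ with $t_n\downarrow0$. Suppose that, for some $\gamma,c>0$:

- each $\bar m_j(\theta_0,x)$ is at least $c\,(\operatorname{dist}(x,\mathcal X_0)^\gamma\wedge1)$;
- $\bar m$ is Lipschitz in $\theta$, uniformly in $x$;
- near $\mathcal X_0$, $X_i$ has a density bounded away from zero and infinity;
- for some $j$ and some $x_0\in\mathcal X_0$, $\bar m_j(\theta_n,x)\le c^{-1}\|x-x_0\|^\gamma-ct_n$ near $x_0$.

Part (i) of Assumption 3 then holds with $a_n$ proportional to $t_n$ and $\nu=d_X/\gamma$. A cube around $x_0$ whose side is a small multiple of $t_n^{1/\gamma}$ gives part (ii). The test therefore detects alternatives at the rate
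$$
n^{-\gamma/(d_X+2\gamma)},
$$
without knowledge of $\gamma$ or $\mathcal X_0$. For $\gamma=2$ this is the rate $n^{-2/(d_X+4)}$ of Armstrong (2011). The case $\nu=0$ covers root-$n$ alternatives with contact sets of positive probability.

No uniformly valid test has a faster rate. Suppose that $d_Y=1$ and $\sigma^2(X_i)=\operatorname{var}(m\mid X_i)\ge\underline\sigma^2>0$. For small $a_n$, the likelihood ratio
$$
1+\frac{|\bar m\wedge0|\,(m-\bar m)}{\sigma^2(X_i)}
$$
defines a distribution with conditional mean $\bar m\vee0$, which satisfies the null. Its chi-squared divergence from the true distribution is at most $Ka_n^{2+\nu}/\underline\sigma^2$. If $na_n^{2+\nu}\to0$, the total variation distance between the two laws of the sample tends to zero.

## 7 Discussion

The results concern size and power. I do not claim that the null rejection probability tends to $\alpha$ at a contact set of probability zero, so the test is not shown to be asymptotically exact in the sense of Armstrong (2011).

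Under an alternative, the benchmark sets the violated moments to zero and keeps the true slackness of the others. It differs from the test that uses the null distribution at a nearby boundary point $\theta_0$. For the latter test, Section 6 gives a comparison of rates only.

The comparison takes the instruments as given. When the contact set is curved, boxes may fail Assumption 3(ii). Theorem 3 still applies, and it shows that the feasible test is then limited by the statistic itself and not by ignorance of its null distribution. Bounded nonrandom weights can be absorbed into $\mathcal G$. Estimated weights and unbounded moment functions are not covered.

Finally, the critical value depends on which observations are held fixed, and the choice of $\rho$ affects constants. With one moment, the test (1) is the usual test applied to a fraction $1-\rho$ of the sample, which favors a small $\rho$. Many nearly binding moments favor a large $\rho$. I have not determined the best constant in Corollary 2.

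## 8 Conclusion

This paper gives a critical value for KS tests of conditional moment inequalities that is uniformly valid without smoothness conditions. Its power is tied to that of the exact critical value by one inequality, which holds for all contact sets and covariance structures. Although the null distribution depends on slackness that cannot be estimated uniformly, knowing that slackness saves only a vanishing fraction of the observations needed for consistent detection.

## Appendix

The proofs follow the order of the text. They use four published results. Let $N$ be a standard normal vector, and let $C$ denote an absolute constant.

**(F1)** (Ehrhard, 1983.) For convex sets $K_0,K_1$ and $\lambda\in(0,1)$,
$$
\Phi^{-1}P(N\in\lambda K_1+(1-\lambda)K_0)\ge\lambda\Phi^{-1}P(N\in K_1)+(1-\lambda)\Phi^{-1}P(N\in K_0).
$$
In particular, $y\mapsto\Phi^{-1}P(G\le y)$ is concave for a Gaussian vector $G$.

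**(F2)** (Gaussian isoperimetry; Borell, 1975.) If $K^s$ is the closed $s$-neighborhood of a Borel set $K$, then $\Phi^{-1}P(N\in K^s)\ge\Phi^{-1}P(N\in K)+s$.

**(F3)** (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1 and Corollary 4.2.) Let $U_1,\dots,U_k$ be iid centered vectors in $\mathbb R^p$, with $k\ge4$ and $p\ge3$. Suppose that their coordinates have unit variance and are bounded by $D$. The probabilities that $k^{-1/2}\sum_iU_i$ and the Gaussian vector with the same covariance assign to any rectangle differ by at most $C(D^2\log^7(pk)/k)^{1/6}$. With probability at least $1-1/k$, the same bound holds, simultaneously for all rectangles, for the conditional law of $k^{-1/2}\sum_i\xi_i(U_i-\bar U)$.

**(F4)** (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1.) Let $\mathcal H$ be a countable class with envelope $H\le2$. Suppose that, for some $A'\ge e$ and $V'\ge1$, it can be covered by $(A'/\epsilon)^{V'}$ balls of $L_2(Q)$ radius $\epsilon\|H\|_{Q,2}$ for every $Q$ and $\epsilon\in(0,1]$. If $\sup_hEh^2\le\sigma^2\le EH^2$, then
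$$
E\sup_{h\in\mathcal H}|(E_k-E)h|\le C\left(\sqrt{\sigma^2\ell/k}+\ell/k\right),\qquad \ell=V'\log\big(A'(EH^2)^{1/2}/\sigma\big).
$$

### Power in the Gaussian Model

Since $\Sigma$ is nonsingular, $M(y+G)$ has a continuous and strictly increasing cdf for every $y$. The first lemma contains the main step. The margin $\eta$ is needed only for the proof of Theorem 3.

**Lemma 1.** *Suppose that (2) holds, $0<r\le\rho$ and $\eta\ge0$. Suppose that, for some $c$,*
$$
P(M((r\mu\wedge0)+G)>c)\le\alpha_0,\qquad P(M(r\mu+G)>c+\eta)\ge\alpha_1 .
$$
*Then there is a $u$ such that $P(M(\rho\mu+G)>u)\le\alpha_1$ and*
$$
P\big(M(\mu+G)>u+(\rho^{-1}-1)\eta\big)\ge\Phi\!\left(\frac{z_0-z_1}{\rho}-z_0\right).
$$

*Proof.* Let $\tilde\mu=(r\mu\wedge0)+(\rho\mu\vee0)$, and choose $u$ with $P(M(\tilde\mu+G)>u)=\alpha_1$. Since $\tilde\mu\ge\rho\mu$, the first claim holds. Since $\tilde\mu\ge r\mu$, we have $u\ge c+\eta$.

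Let $J=\{j:\rho\mu_j>\eta\}$, and define the events
$$
\mathcal E_t=\{G_j+t(\rho\mu_j-\eta)>u-\eta\text{ for some }j\in J\},
$$
$$
\mathcal D=\{\tilde\mu_j+G_j>u\text{ for some }j\notin J\}.
$$
The events $\mathcal E_t$ increase with $t$, and $\mathcal E_1\cup\mathcal D=\{M(\tilde\mu+G)>u\}$. For $j\in J$ we have $r\mu_j\wedge0=0$, and for $j\notin J$ we have $\tilde\mu_j\le(r\mu_j\wedge0)+\eta$. Hence
$$
\mathcal E_0\cup\mathcal D\subseteq\{M((r\mu\wedge0)+G)>u-\eta\},
$$
and this event has probability at most $\alpha_0$. With $\delta=\alpha_1-\alpha_0$, it follows that
$$
P(\mathcal E_1)-P(\mathcal E_0)\ge P(\mathcal E_1\cup\mathcal D)-P(\mathcal E_0\cup\mathcal D)\ge\delta .
$$
In particular $J$ is nonempty, and $a=P(\mathcal E_0)$ lies in $(0,\alpha_0]$.

By (F1), $\psi(t)=z(P(\mathcal E_t))$ is concave. Thus $\psi(1)\ge\rho\psi(1/\rho)+(1-\rho)\psi(0)$, which gives
$$
\rho\,\psi(1/\rho)\le z(a+\delta)-(1-\rho)z(a)=:w(a).
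$$
Let $I(a)=\phi(z(a))$. Then
$$
w'(a)=\frac{1-\rho}{I(a)}-\frac1{I(a+\delta)}.
$$
The function $I$ is positive and satisfies $I''=-1/I$. It is therefore concave and log-concave, so $I(a)/I(a+\delta)$ is nondecreasing in $a$. By (2), this ratio is at most $1-\rho$ on $(0,\alpha_0]$. Hence $w$ is nondecreasing there, and
$$
\rho\,\psi(1/\rho)\le w(\alpha_0)=z_1-(1-\rho)z_0 .
$$
So $P(\mathcal E_{1/\rho})\ge\Phi((z_0-z_1)/\rho-z_0)$. On $\mathcal E_{1/\rho}$, some $j$ has $\mu_j+G_j>u+(\rho^{-1}-1)\eta$. ∎

The second lemma passes from the unconditional distribution of the simulated statistic to its conditional quantile.

**Lemma 2.** *Let $\alpha_1<\alpha\le1/2$. If $P(M(\rho\mu+G)>u)\le\alpha_1$, then*
$$
P(c_\alpha(Y_1)>u)\le\Phi\big((z(\alpha)-z_1)/\sqrt\rho\big).
$$

*Proof.* Write $Y_1=\rho\mu+\sqrt\rho\,\Sigma^{1/2}N$ and $z=z(\alpha)\ge0$. Define
$$
h(x)=\Phi^{-1}P\big(M(\rho\mu+\sqrt\rho\,\Sigma^{1/2}x+\sqrt{1-\rho}\,G)\le u\big).
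$$
Then $c_\alpha(Y_1)>u$ if and only if $h(N)<z$. The hypothesis says that $E\Phi(h(N))\ge\Phi(z_1)$.

The function $h$ is concave by (F1), and it is unbounded above and below. By the Neyman-Pearson lemma, $x\mapsto\Phi^{-1}P(x+N\in K)$ is 1-Lipschitz for any set $K$ of probability strictly between zero and one. So $h$ is Lipschitz with constant $\ell_0=\sqrt{\rho/(1-\rho)}$.

Let $k(t)=\Phi^{-1}P(h(N)\ge t)$, which is finite for all $t$. Applying (F1) to the convex sets $\{h\ge t\}$ shows that $k$ is concave. By (F2), $k(t-s)\ge k(t)+s/\ell_0$ for $s>0$. Thus $k$ has a supporting line at $z$ with slope $-1/\ell$ for some $\ell\in(0,\ell_0]$:
$$
k(t)\le k(z)-(t-z)/\ell\quad\text{for all }t.
$$
This says that $h(N)$ is stochastically smaller than $z+\ell(k(z)+N_1)$, where $N_1$ is standard normal. Therefore
$$
\Phi(z_1)\le E\Phi\big(z+\ell k(z)+\ell N_1\big)=\Phi\!\left(\frac{z+\ell k(z)}{\sqrt{1+\ell^2}}\right).
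$$
Since $z_1>z\ge0$, we get $k(z)>0$. Since also $\ell/\sqrt{1+\ell^2}\le\sqrt\rho$, we get $z_1\le z+\sqrt\rho\,k(z)$. The claim follows from $P(h(N)<z)=\Phi(-k(z))$. ∎

*Proof of Theorem 1.* If $\mu\le0$, then $M(Y_1+Y_2)\le M(Y_1+Y_2-EY_2)$, with equality when $\mu=0$. Given $Y_1$, the right side exceeds $c_\alpha(Y_1)$ with probability $\alpha$. This proves (i).

For (ii), take $u$ from Lemma 1 with $\eta=0$. The power is at least $P(M(\mu+G)>u)-P(c_\alpha(Y_1)>u)$. By Lemmas 1 and 2, this is at least $B$. ∎

### Inference

Write $L=L_n$, $\rho_n=n_1/n$ and $e_n=\sqrt n\,\eta_n$. Note that $L\ge\log n$. I first replace $\mathcal F$ by a finite vector whose variances are large enough for (F3) to apply. This construction is used only in the proof.

**Reduction to a finite vector.** Let $f_1,\dots,f_p\in\mathcal F$ be a $1/n$-net in $L_2(P)$. Repeating elements if necessary, take $p=\lceil e^L\rceil$. Let $f^\circ$ be the element of the net assigned to $f$. The class $\{|f-f^\circ|\}$ satisfies the conditions of (F4) with envelope $2$, constants $(2A,2V)$ and $\sigma=1/n$, and its members have mean at most $1/n$. Hence
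$$
\sup_{f\in\mathcal F}\sum_{i\le n}|f(Z_i)-f^\circ(Z_i)|=O_P(L).
$$
Also $\max_i|\xi_i|=O_P(\sqrt L)$. Replacing $\mathcal F$ by the net thus changes each of $nT_n$, $nT_n^*$, $bT_b$ and $bT_b^0$ by $O_P(L^{3/2})$.

Next let $\tau=L^4/\sqrt n$, let $\zeta_{ij}$ be independent random signs, and define $U_i\in\mathbb R^p$ by
$$
U_{ij}=f_j(Z_i)+\tau\zeta_{ij}.
$$
Each partial sum of the $\tau\zeta_{ij}$ over $i$, and each centered multiplier sum of them, is sub-Gaussian with variance parameter at most $n\tau^2=L^8$. By a union bound over $j$, the added noise changes the same four statistics by $O_P(L^{9/2})=o_P(n\eta_n)$.

Let $\mu=\sqrt n\,EU_1$, $r=\sqrt{b/n}$ and $\Sigma=\operatorname{var}(U_1)$. The matrix $\Sigma$ is positive definite. With $\bar U$ the mean over $i>n_1$, define
$$
Y_1=n^{-1/2}\sum_{i\le n_1}U_i,\qquad Y_2=n^{-1/2}\sum_{i>n_1}U_i,
$$
$$
Y_2^*=n^{-1/2}\sum_{i>n_1}\xi_i(U_i-\bar U),\qquad G_b=b^{-1/2}\sum_{i\le b}(U_i-EU_i).
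$$
Up to errors that are $o_P(e_n)$,
$$
\begin{aligned}
\sqrt n\,T_n&=M(Y_1+Y_2),&\qquad \sqrt n\,T_n^*&=M(Y_1+Y_2^*),\\
\sqrt b\,T_b&=M(r\mu+G_b),&\qquad \sqrt b\,T_b^0&=M((r\mu\wedge0)+G_b).
\end{aligned}\tag{5}
$$

**Gaussian approximation.** After centering and standardizing, the coordinates of $U_i$ are bounded by $D=(2+\tau)/\tau$. Assumption 2 gives $D^2=O(n/L^8)$. All the sample sizes involved are of order $n$, so the error in (F3) is $O(L^{-1/6})=o(1)$.

It follows that each of $Y_1$, $Y_2$, $Y_1+Y_2$ and $G_b$ has, uniformly up to $o(1)$, the rectangle probabilities of the Gaussian vector with the same mean and covariance. The conditional rectangle probabilities of $Y_2^*$ are uniformly within $o_P(1)$ of those of $\sqrt{1-\rho_n}\,G$, where $G\sim N(0,\Sigma)$.

Define $c_\alpha(\cdot)$ as in Section 3, with $\rho_n$ in place of $\rho$. Condition on the data and the signs $\zeta_{ij}$. Conditioning on the signs does not alter the conditional law of $T_n^*$. By Markov's inequality, the conditional probability that the error for $\sqrt n\,T_n^*$ in (5) exceeds $e_n/2$ is $o_P(1)$. So for any fixed $\delta\in(0,\alpha)$, with probability tending to one,
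$$
c_{\alpha+\delta}(Y_1)-e_n/2\le\sqrt n\,\hat c_n\le c_{\alpha-\delta}(Y_1)+e_n/2. \tag{6}
$$

*Proof of Theorem 2.* By (5) and (6), outside an event of vanishing probability, rejection implies $M(Y_1+Y_2)>c_{\alpha+\delta}(Y_1)$. Given $Y_1$, this says that the independent vector $Y_2$ falls outside a rectangle. Under the null $EY_2\le0$, so the conditional probability is at most $\alpha+\delta+o(1)$, uniformly in $Y_1$. Let $\delta\to0$. ∎

*Proof of Theorem 3.* Choose $\alpha_0<\alpha_0'<\alpha_1'<\alpha_1$ such that $(\alpha_0',\alpha_1')$ satisfies (2). It then satisfies (2) with $\rho_n$ for large $n$. Write $z_i'=z(\alpha_i')$, and set
$$
c=\sqrt b\,c_b^0(\alpha_0)+e_n,\qquad \eta=\sqrt b\,\eta_n'-2e_n .
$$
Then $\eta/e_n\to\infty$. By (5) and the Gaussian approximation, for large $n$,
$$
P(M((r\mu\wedge0)+G)>c)\le\alpha_0',\qquad P(M(r\mu+G)>c+\eta)\ge\alpha_1' .
$$
Since $r\le\rho\le\rho_n$, Lemma 1 applies and gives a number $u=u_n$. Eventually $(\rho_n^{-1}-1)\eta\ge3e_n$. Using (5) and the Gaussian approximation again,
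$$
\liminf P(\sqrt n\,T_n>u+2e_n)\ge\Phi\big((z_0'-z_1')/\rho-z_0'\big). \tag{7}
$$

It remains to bound the critical value. Let $q(y)=P(M(y+\sqrt{1-\rho_n}\,G)\le u)$, and take $\delta>0$ with $\alpha-2\delta>\alpha_1$. By (6),
$$
P(\sqrt n\,\hat c_n>u+e_n/2)\le P(q(Y_1)<1-\alpha+\delta)+o(1).
$$
The event on the right is not a rectangle in $Y_1$, but the moments of $q(Y_1)$ are averages of rectangle probabilities. Indeed, for independent copies $G^1,\dots,G^k$ of $G$,
$$
E\,q(Y_1)^k=P\big(Y_1\le u-\sqrt{1-\rho_n}\,(G^1\vee\dots\vee G^k)\big).
$$
Let $\tilde Y_1\sim N(\rho_n\mu,\rho_n\Sigma)$. Conditioning on $G^1,\dots,G^k$ shows that $Eq(Y_1)^k-Eq(\tilde Y_1)^k\to0$ for each $k$. By the Weierstrass theorem, $E\chi(q(Y_1))-E\chi(q(\tilde Y_1))\to0$ for each continuous $\chi$ on $[0,1]$.

Choose $\chi$ between the indicators of $[0,1-\alpha+\delta)$ and $[0,1-\alpha+2\delta)$. Lemma 2 at level $\alpha-2\delta$ then gives
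$$
\limsup P(\sqrt n\,\hat c_n>u+e_n/2)\le\Phi\big((z(\alpha-2\delta)-z_1')/\sqrt\rho\big). \tag{8}
$$
The test rejects if the event in (7) occurs and the event in (8) does not. Letting $\delta\to0$, $\alpha_0'\to\alpha_0$ and $\alpha_1'\to\alpha_1$ completes the proof. ∎

*Proof of Corollary 1.* Let the $k$th test be (4) with $\rho=k/(k+1)$ and level $2^{-k}\alpha$. By Theorem 2, for each fixed $\bar k$, the supremum over null problems of the probability that one of the first $\bar k$ tests rejects is at most $\alpha+o(1)$. This remains true for a deterministic sequence $\bar k_n$ that tends to infinity slowly enough. Reject if one of the first $\bar k_n$ tests rejects.

Given the sequence $b$, fix $k$ with $\limsup b/n<(k/(k+1))^2$. Theorem 3 applies to the $k$th test for every sufficiently small $\alpha_1$ and, given $\alpha_1$, every sufficiently small $\alpha_0$. Letting $\alpha_0\to0$ and then $\alpha_1\to0$ sends $B$ to one. ∎

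*Proof of Corollary 2.* Apply (4) at level $\sqrt\alpha$ to each of two disjoint subsamples of size $\lfloor n/2\rfloor$, and reject if both tests reject. By independence and Theorem 2, the uniform asymptotic level is at most $\alpha$.

Take $\alpha_0=\alpha$ and $\alpha<\alpha_1<\min(\alpha+\delta,\sqrt\alpha)$. Choose $\rho$ small enough that (2) holds and $B\ge1-\varepsilon/2$ at level $\sqrt\alpha$. With $C=3/\rho^2$, Theorem 3 applies to each subsample. ∎

### Limits to Improvement

*Proof of Theorem 4(i).* We have
$$
\phi(z_0)/\phi(z_1)=\exp(-\rho\Delta(z_0+z_1)/2)=1-\rho\Delta z(\alpha)+o(\rho),
$$
so (2) holds for small $\rho$. Also $B=\Phi(\Delta-z_0)-\Phi(-\rho^{-1/4})\to\Phi(\Delta-z(\alpha))$.

For $p=1$, $\Sigma=1$ and $\mu=\Delta$, we have $\pi(\alpha_0;\rho\mu)=\Phi(\rho\Delta-z_0)=\alpha_1$. By the Neyman-Pearson lemma, a level $\alpha$ test has power at most $\Phi(\Delta-z(\alpha))$ at this $\mu$. ∎

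*Proof of Theorem 4(ii).* By sufficiency, it is enough to consider possibly randomized tests based on $Y$. The idea is to use a large number of slack moments to hide all observations below a threshold $u$. Above $u$, slightly violated moments look like a larger number of binding ones.

Fix a large $k$. For $u\ge k$ and $x>0$, both to be chosen, set
$$
y=\frac ku,\qquad \lambda_1=\frac1{k\bar\Phi(u)},\qquad \lambda_0=\lambda_1e^{k-y^2/2},\qquad p=\left\lfloor\frac1{k\bar\Phi(u+x)}\right\rfloor .
$$
Define two priors with iid coordinates. Under $\Pi_1$, $\mu_j=y$ with probability $\lambda_1/p$. Under $\Pi_0$, $\mu_j=0$ with probability $\lambda_0/p$. Under both, $\mu_j=-x$ otherwise. These are well defined for large $x$, and $\Pi_0$ is supported on the null.

The marginal densities of $Y_j$, multiplied by $p$, are
$$
g_1(t)=(p-\lambda_1)\phi(t+x)+\lambda_1\phi(t-y),\qquad g_0(t)=(p-\lambda_0)\phi(t+x)+\lambda_0\phi(t).
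$$
By subadditivity of the squared Hellinger distance, the squared total variation distance between the two laws of $Y$ is at most $\int(\sqrt{g_1}-\sqrt{g_0})^2$.

Let $x\to\infty$ with $k$ and $u$ fixed. Replacing $p-\lambda_0$ by $p-\lambda_1$ in $g_0$ changes $\sqrt{g_0}$ by at most $|\sqrt{p-\lambda_0}-\sqrt{p-\lambda_1}|\to0$ in $L_2$. After this replacement the integrand is at most
$$
\big(\sqrt{\lambda_1\phi(t-y)}-\sqrt{\lambda_0\phi(t)}\big)^2=\lambda_0\phi(t)\big(e^{y(t-u)/2}-1\big)^2 .
$$
For $t<u$ the integrand tends to zero, because $p\,\phi(t+x)\to\infty$. By dominated convergence, the limit superior of the integral is at most
$$
\int_u^\infty\lambda_0\phi(t)\big(e^{y(t-u)/2}-1\big)^2dt\le\frac{e^k}{k}\int_0^\infty\big(e^{ks/(2u^2)}-1\big)^2e^{-s}\,ds .
$$
The inequality uses $\lambda_0\bar\Phi(u)\le e^k/k$ and the fact that the normal hazard rate exceeds $u$ on $(u,\infty)$. The right side tends to zero as $u\to\infty$. Choose $u$ and then $x$ so that the total variation distance is at most $1/k$. Every level $\alpha$ test then has average power at most $\alpha+1/k$ under $\Pi_1$.

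Now consider the threshold $u$. Averaging over $\Pi_1$,
$$
P(M((\mu\wedge0)+G)>u)\le p\bar\Phi(u+x)+\lambda_1\bar\Phi(u)\le2/k .
$$
Since $\lambda_1\bar\Phi(u-y)\ge\lambda_0\bar\Phi(u)\ge e^{k-1/2}/k$, we also have
$$
P(M(\mu+G)\le u)\le\exp(-\lambda_1\bar\Phi(u-y))\le1/k .
$$
By Markov's inequality, both error probabilities are at most $k^{-1/2}$ on a set of $\mu$ with $\Pi_1$ probability at least $1-3k^{-1/2}$. On this set $\pi(\varepsilon;\mu)\ge1-\varepsilon$, provided that $k^{-1/2}\le\varepsilon$. At some point of the set, the given test has power at most $(\alpha+1/k)/(1-3k^{-1/2})$. This is below $\alpha+\varepsilon$ for large $k$. ∎

*Proof of Theorem 4(iii).* Let $\lfloor e^{s^2/2}\rfloor$ coordinates have mean $-2/r$, let $\lfloor e^{(s-1)^2/2}\rfloor$ coordinates have mean $1/2$, and let $s\to\infty$. The maximum of $k$ independent standard normal variables is $\sqrt{2\log k}+o_P(1)$. Hence
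$$
M((r\mu\wedge0)+G)=s-1+o_P(1),\qquad M(r\mu+G)=s-1+r/2+o_P(1),
$$
and $\pi(\varepsilon;r\mu)\to1$.

At $\mu$, the statistic is $M(Y)=s-1/2+o_P(1)$. The fraction of the first group with $Y_j\ge0$ converges in probability to $\bar\Phi(2/r)>0$. A moment selection test therefore rejects only if $M(Y)>s+o_P(1)$, and this has vanishing probability. ∎

### Local Alternatives

*Proof of Theorem 5.* Let $b=\lfloor\rho^2n\rfloor$, $a=a_n$, $s=a^{1+\nu}$ and $R=ba^{2+\nu}$. I show that
$$
T_b^0\le\kappa s/2\quad\text{and}\quad T_b\ge3\kappa s/4 \tag{9}
$$
with probability that tends to one as $R\to\infty$, uniformly over the problems that satisfy the assumptions.

This suffices. Choose $\alpha_1$ and $\alpha_0$ so that (2) holds and $B\ge1-\varepsilon$, and take $\eta_n'=L_n^6/n$, which is $o(s)$. For $C$ large enough, (9) gives $c_b^0(\alpha_0)\le\kappa s/2$ and $\pi_b(\alpha_0)\ge1/2$ for all large $n$. Theorem 3 then gives the result.

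The proof of (9) uses localization with star-shaped classes, as in Bartlett, Bousquet and Mendelson (2005). Take $R\ge3$, and let $\lesssim$ hide constants that depend only on $(K,\kappa,\nu,A,V)$. By a union bound it is enough to treat one component $j$. Define
$$
S_0=\{\bar m_j\le a\},\qquad S_k=\{2^{k-1}a<\bar m_j\le2^ka\}\quad(k\ge1),
$$
and discard the sets of probability zero. For $f=-m_jg$, let $f_k=f1_{S_k}$. Then $Ef_0\le aP(S_0)\le Ks$. For $k\ge1$,
$$
Ef_k\le-2^{k-1}a\,Eg1_{S_k}\le-2^{k-1}a\,Ef_k^2 .
$$
Put $\beta=\kappa/(4K)$ and $t_k=\beta2^{k-1}a$, so that $t_k\le1$ for the sets that remain. Since $Ef\wedge0\le\beta Ef$,
$$
(E_b-E)f+(Ef\wedge0)\le\frac{\kappa s}4+(E_b-E)f_0+\sum_{k\ge1}\big[(E_b-E)f_k-t_kEf_k^2\big]. \tag{10}
$$

Applying Assumption 2 to $Q(\cdot\mid S_k)$ shows that $\{f_k\}$ satisfies the covering condition in (F4) with envelope $1_{S_k}$. The same holds, with constants $(4A,V+1)$, for the class $\mathcal H_k$ of multiples of these functions by rationals in $[0,1]$. Taking $\sigma^2=P(S_0)$ in (F4) gives
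$$
E\sup_f|(E_b-E)f_0|\lesssim\sqrt{a^\nu/b}+1/b\lesssim s/\sqrt R .
$$

For $k\ge1$, let $v_k=1/(bt_k^2)$, and define
$$
\Gamma_k=\sup\{|(E_b-E)h|:h\in\mathcal H_k,\ Eh^2\le v_k\}.
$$
We have $P(S_k)/v_k\lesssim2^{(2+\nu)k}R$. So (F4) with $\sigma^2=v_k\wedge P(S_k)$ gives
$$
E\Gamma_k\lesssim\frac{k+\log R}{bt_k}.
$$
Rescaling $f_k$ shows that $(E_b-E)f_k\le\Gamma_k\big(1+\sqrt{Ef_k^2/v_k}\big)$. Maximizing over the value of $Ef_k^2$, the $k$th bracket in (10) is at most $\Gamma_k+bt_k\Gamma_k^2/4$.

By Markov's inequality, with probability at least $1-2/\log R$, we have $\Gamma_k\le k^2(\log R)E\Gamma_k$ for all $k$. On this event the sum in (10) is, uniformly in $f$,
$$
\lesssim\sum_{k\ge1}\frac{k^6\log^4R}{bt_k}\lesssim\frac{\log^4R}{ba}=\frac{s\log^4R}{R}.
$$
This proves the first part of (9).

For the second part, take $f=-m_jg$ as in Assumption 3(ii). Since $Ef>0$,
$$
a\,Eg1_{S_0^c}\le E\bar m_jg1_{S_0^c}=Ef_0-Ef\le aP(S_0).
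$$
Thus $Ef^2\le Eg\le2Ka^\nu$, and $\operatorname{var}(E_bf)\le2Ks^2/R$. Chebyshev's inequality gives $T_b\ge E_bf\ge3\kappa s/4$ with probability at least $1-32K/(\kappa^2R)$. ∎

## References

Andrews, D. W. K., and X. Shi (2013). Inference based on conditional moment inequalities. *Econometrica* 81.

Andrews, D. W. K., and G. Soares (2010). Inference for parameters defined by moment inequalities using generalized moment selection. *Econometrica* 78.

Andrews, I., J. Roth and A. Pakes (2023). Inference for linear conditional moment inequalities. *Review of Economic Studies* 90.

Armstrong, T. B. (2011). Asymptotically exact inference in conditional moment inequality models. arXiv:1112.1024. Revised version in *Journal of Econometrics* 186 (2015).

Armstrong, T. B. (2014). Weighted KS statistics for inference on conditional moment inequalities. *Journal of Econometrics* 181.

Armstrong, T. B., and H. P. Chan (2016). Multiscale adaptive inference on conditional moment inequalities. *Journal of Econometrics* 194.

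Bartlett, P. L., O. Bousquet and S. Mendelson (2005). Local Rademacher complexities. *Annals of Statistics* 33.

Borell, C. (1975). The Brunn-Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30.

Chernozhukov, V., D. Chetverikov and K. Kato (2014). Gaussian approximation of suprema of empirical processes. *Annals of Statistics* 42.

Chernozhukov, V., D. Chetverikov and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability* 45.

Chernozhukov, V., D. Chetverikov and K. Kato (2019). Inference on causal and structural parameters using many moment inequalities. *Review of Economic Studies* 86.

Chernozhukov, V., S. Lee and A. M. Rosen (2013). Intersection bounds: estimation and inference. *Econometrica* 81.

Chetverikov, D. (2018). Adaptive tests of conditional moment inequalities. *Econometric Theory* 34.

Cox, G., and X. Shi (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. *Review of Economic Studies* 90.

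Dümbgen, L. (1993). On nondifferentiable functions and the bootstrap. *Probability Theory and Related Fields* 95.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica* 53.

Fithian, W., D. Sun and J. Taylor (2014). Optimal inference after model selection. arXiv:1410.2597.

Hansen, P. R. (2005). A test for superior predictive ability. *Journal of Business and Economic Statistics* 23.

Kim, I., and A. Ramdas (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* 30.

Leiner, J., B. Duan, L. Wasserman and A. Ramdas (2025). Data fission: splitting a single data point. *Journal of the American Statistical Association* 120.

Mammen, E., and A. B. Tsybakov (1999). Smooth discrimination analysis. *Annals of Statistics* 27.

Olivas-Martinez, A., and E. Tchetgen Tchetgen (2026). Sharp instrumental variable bounds under the marginal sensitivity model. arXiv:2610.22513.

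Romano, J. P., A. M. Shaikh and M. Wolf (2014). A practical two-step method for testing moment inequalities. *Econometrica* 82.

Takatsu, K., and A. K. Kuchibhotla (2025). Honest inference for stochastic optimization. arXiv:2501.07772.

Zrnic, T., and W. Fithian (2024). A flexible defense against the winner's curse. arXiv:2411.18569.
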